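\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\less}{\preccurlyeq}
\newcommand{\pow}{\mathcal P}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\ext}[1]{\llbracket #1\rrbracket}
\newcommand{\Nl}{\mathsf{N}_\less}
\newcommand{\Vl}{\mathsf{V}_\less}
\newcommand{\NTAl}{\mathsf{NTA}_\less}
\newcommand{\PCL}{\mathsf{PCL}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\VS}{\mathsf{VS}}
\newcommand{\Ku}{\mathsf{K}^\forall}
\newcommand{\Lo}{\mathsf{L}}
\newcommand{\all}{[\forall]}
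\newcommand{\some}{\langle\exists\rangle}
\newcommand{\op}{\heartsuit}
\newcommand{\ax}[1]{\textup{\textsf{#1}}}

\title{Defining conditionals from comparative plausibility:\\
impossibility theorems and a strict hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which operators can be defined from comparative plausibility once Lewis' nesting condition is dropped. In each of the fifteen neighbourhood logics of Dalmonte and Girlando, a conditional that satisfies System~P and is defined by a formula, of any modal depth and possibly with parameters, distinguishes only boundedly many levels of plausibility. So no such definition yields the logics of Burgess, Halpern or Lewis. We then consider all logics, in any signature, whose axioms are non-iterative and have at most one modal formula as conclusion. In these logics, even with fixed points, a definable total preorder on propositions has boundedly many classes. A definable System~P conditional is either bounded or, once relativised to a fresh variable, validates exactly the flat theorems of Burgess' logic. As a consequence, the basic neighbourhood logic and the uncentered logics of Burgess, Lewis and Stalnaker form a strictly increasing chain under faithful definitional embeddings.
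\end{abstract}

\section{Introduction}

Lewis' \emph{Counterfactuals}~\cite{lewis73} is built around two operators: the conditional $A>B$, and the comparison $A\less B$, which says that $A$ is no less plausible than $B$. Both are evaluated on nested systems of spheres, and there each can be defined from the other. A central thesis of the book is that the conditional is \emph{variably} strict. One can pass to ever more remote suppositions, each with its own standard of strictness, and logic puts no bound on the length of such a sequence.

Without nesting, the two operators lead to different theories. The conditional gives Burgess' logic $\PCL$ \cite{burgess,gno}, whose axioms are the postulates of System~P of Kraus, Lehmann and Magidor~\cite{klm}. Halpern's logic of relative likelihood on partial orders~\cite{halpern} is a close relative. The comparison gives the logics of \emph{Comparative Plausibility in Neighbourhood models} (CPN logics) of Dalmonte and Girlando~\cite{dg}, the weakest of which is $\Nl$. These authors ask whether a meaningful conditional can still be defined from $\less$. They conjecture that Halpern's logic is recovered by closing neighbourhoods under non-empty intersections. They also show that, in the calculi of Lellmann and Pattinson~\cite{lp}, giving up nesting amounts to allowing a single principal formula on the right of a sequent. This raises a further question: can the restriction be compensated for by a more ingenious definition, or by other primitive operators?

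These questions are not settled by showing that one fixed operator fails to express another on a given class of models, as in \cite{andersen}. A definition may use the models in a new way and still produce the desired logic. Non-normal modalities are simulated by normal ones in this manner \cite{gh,kw}, and Lamarre~\cite{lamarre} and Boutilier~\cite{boutilier} obtain System~P inside $\mathsf{S4}$. Friedman and Halpern~\cite{fh01} determine when one particular definition of a conditional from plausibility satisfies System~P. We need to consider all definitions at once. Our notion of embedding, which replaces an operator by a fixed formula, is the one studied by Zolin~\cite{zolin} and French~\cite{french} for unary modalities, except that we also allow parameters (Sec.~\ref{sec:sem}). Some restriction of this kind is needed, since unrestricted conservative translations exist between almost any two logics~\cite{jerabek}.

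Our first result is that in each of the fifteen CPN logics, every formula that satisfies System~P defines a \emph{bounded} conditional: the number of plausibility levels it can distinguish has a finite bound, independent of the model (Sec.~\ref{sec:bounded}). The same holds in polymodal $\mathsf K$ with the universal modality. Thus no conditional that obeys System~P and is variably strict in Lewis' sense can be defined from $\less$. It follows that closing neighbourhoods under non-empty intersections does not yield Halpern's logic, however his operator is defined.

Our second result concerns every logic with non-iterative \emph{single-conclusion} axioms, in any signature, and it allows definitions by fixed points (Sec.~\ref{sec:single}). In such a logic, a definable total preorder on propositions has boundedly many classes. Moreover, an unbounded System~P conditional, when relativised to a fresh variable, validates exactly the flat theorems of $\PCL$. So it satisfies none of the usual rationality postulates beyond System~P. An analogous statement singles out $\Nl$ among the logics between $\Nl$ and Lewis' logic. In particular, no change of primitives gives Lewis' logic a presentation by such axioms. The results apply to the modal $\mu$-calculus as well.

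Finally, we show that $\Nl$, $\PCL$, Lewis' $\V$ and the uncentered Stalnaker logic $\VS$ form a strictly increasing chain under embeddings, and that one fixed point suffices to climb from $\Nl$ to $\PCL$ (Sec.~\ref{sec:hier}). Some open problems are collected in Sec.~\ref{sec:concl}.

\section{Semantics and definitional embeddings}
\label{sec:sem}

Since we compare logics in different languages, we start from a general notion of frame. A \emph{signature} is a set of modal operators of finite arity. Formulas are built from variables by Boolean connectives and these operators. A formula is \emph{propositional} if it has no modal operator. A \emph{modal atom} is an operator applied to propositional formulas, and a formula is \emph{flat} if it is a Boolean combination of modal atoms.

\begin{definition}
A \emph{frame} consists of a non-empty set $W$ and, for every $n$-ary operator $\op$ and every $v\in W$, a relation $\op_v\subseteq\pow(W)^n$. A \emph{model} adds a valuation. Writing $\ext A$ for the set of worlds forcing $A$, we put $v\Vdash\op(A_1,\dots,A_n)$ iff $(\ext{A_1},\dots,\ext{A_n})\in\op_v$. The \emph{logic} of a class of frames is the set of formulas true at all worlds of all models on them.

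A map $h:W\to W'$ between frames is a \emph{morphism} if $h^{-1}\bar X\in\op_v$ iff $\bar X\in\op'_{h(v)}$, for all $\op$, all $v$ and all tuples $\bar X$ of subsets of $W'$.
\end{definition}

If a valuation is pulled back along a morphism $h$, then $v$ and $h(v)$ force the same formulas, by induction. Kripke frames are frames in this sense, and so are the following structures.

\begin{definition}
A \emph{neighbourhood frame} assigns to every $v\in W$ a set $N(v)$ of non-empty subsets of $W$. We put $X\less_vY$ iff every $\alpha\in N(v)$ that meets $Y$ meets $X$. We consider the following conditions, for all $v$.
\begin{center}
\begin{tabular}{ll}
$\mathsf N$ & $N(v)\neq\emptyset$.\\
$\mathsf T$ & $v\in\bigcup N(v)$.\\
$\mathsf W$ & $N(v)\ne\emptyset$, and $v$ belongs to every member of $N(v)$.\\
$\mathsf C$ & Condition $\mathsf W$ holds, and $\{v\}\in N(v)$.\\
$\mathsf U$ & $\bigcup N(v')=\bigcup N(v)$ for all $v'\in\bigcup N(v)$.\\
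$\mathsf A$ & $N(v')=N(v)$ for all $v'\in\bigcup N(v)$.
\end{tabular}
\end{center}
The fifteen \emph{CPN logics} are the logics of the classes obtained by imposing at most one of $\mathsf{N,T,W,C}$ and at most one of $\mathsf{U,A}$. Thus $\Nl$ is the logic of all neighbourhood frames, and $\NTAl$ is the logic of those with $\mathsf T$ and $\mathsf A$. The logic of the frames in which every $N(v)$ is a chain under inclusion is $\Vl$.
\end{definition}

\begin{definition}
A \emph{preferential frame} has a finite set $W$ of worlds, and assigns to every $v$ a set $W_v\subseteq W$ with a strict partial order. We put $X>_vY$ iff all minimal elements of $X\cap W_v$ are in $Y$. The logic of all preferential frames is $\PCL$. The logic $\V$ is obtained by requiring the orders to be \emph{ranked}, that is, strict parts of total preorders. The logic $\VS$ is obtained by requiring them to be linear.
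\end{definition}

The logics $\V$ and $\Vl$ are the two interdefinable forms of Lewis' basic logic, and $\VS$ is Stalnaker's logic without centering~\cite{lewis73}. We write $\Box A$ for $\bot\less\neg A$ or for $\neg A>\bot$, according to the language, and $\Diamond A$ for $\neg\Box\neg A$. So $\Box$ ranges over $\bigcup N(v)$ or over $W_v$.

Consider the following properties of binary relations on $\pow(W)$.
\begin{center}
\begin{tabular}{ll}
\ax{cpr} & If $Y\subseteq X$, then $X\less Y$.\\
\ax{tr} & If $X\less Y$ and $Y\less Z$, then $X\less Z$.\\
\ax{or} & If $X\less Y$ and $X\less Z$, then $X\less Y\cup Z$.\\[1ex]
\ax{id} & $X>X$.\\
\ax{rw} & If $X>Y$ and $Y\subseteq Z$, then $X>Z$.\\
\ax{and} & If $X>Y$ and $X>Z$, then $X>Y\cap Z$.\\
\ax{ca} & If $X>Z$ and $Y>Z$, then $X\cup Y>Z$.\\
\ax{cm} & If $X>Y$ and $X>Z$, then $X\cap Y>Z$.
\end{tabular}
\end{center}
The last five form \emph{System~P}. Each property is expressed by a flat axiom; for instance, \ax{cpr} is expressed by $(p\lor q)\less q$. We use the following known facts. Over classical logic with substitution and replacement of equivalents, the first three axioms axiomatise $\Nl$, which has the finite model property~\cite{dg}. The last five axiomatise $\PCL$ \cite{burgess,fh94}.

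\begin{definition}
A \emph{connective} is a formula $\chi(p,q)$. Its variables other than $p,q$ are its \emph{parameters}. At a world $w$ of a model, $\chi$ defines a relation on $\pow(W)$: it relates $X$ to $Y$ iff $w\Vdash\chi$ when $p,q$ are given the values $X,Y$. Over a class $\C$ of frames, $\chi$ is a \emph{comparative} if this relation always satisfies \ax{cpr}, \ax{tr} and \ax{or}. It is \emph{preferential} if this relation always satisfies System~P.

For $A$ in a language with one binary operator, $A^\chi$ is obtained by recursively replacing the operator with $\chi$. The parameters are kept distinct from the variables of $A$. We say that $\chi$ \emph{embeds} $\Lo$ in $\Lo'$ if
\[
A\in\Lo\quad\text{iff}\quad A^\chi\in\Lo'\qquad\text{for all }A.
\]
We write $\Lo\sqsubseteq\Lo'$ if there is such a $\chi$, and $\Lo\sqsubset\Lo'$ if moreover $\Lo'\not\sqsubseteq\Lo$.
\end{definition}

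Embeddings compose, after renaming parameters. The next lemma, which goes back to \cite{klm}, lets us treat conditionals as comparatives.

\begin{lemma}\label{lem:klm}
Let $>$ satisfy System~P.
\begin{enumerate}
\item[(i)] If $X>Y$ and $X\subseteq Z$, then $Z>Y\cup(W\setminus X)$.
\item[(ii)] If $X>Y$ and $X\cap Y\subseteq Z\subseteq X$, then $Z>Y$.
\item[(iii)] The \emph{associated relation}, given by $X\less Y$ iff $X\cup Y>X$, satisfies \ax{cpr}, \ax{tr} and \ax{or}. Moreover, $X>Y$ iff $X\cap Y\less X$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By \ax{id} and \ax{rw}, both $X$ and $Z\setminus X$ are related to $Y\cup(W\setminus X)$. Apply \ax{ca}.
(ii) By \ax{id}, \ax{and} and \ax{rw}, we have $X>Z$. Apply \ax{cm}.
(iii) Property \ax{cpr} follows from \ax{id}, and \ax{or} from \ax{ca}. For \ax{tr}, suppose $X\cup Y>X$ and $Y\cup Z>Y$, and let $T=X\cup Y\cup Z$. By (i), $T$ is related to $X\cup(W\setminus(X\cup Y))$ and to $Y\cup(W\setminus(Y\cup Z))$. The intersection of these two sets with $T$ is included in $X$. Hence $T>X$, and (ii) gives $X\cup Z>X$. Finally, $X\cap Y\less X$ means $X>X\cap Y$, which is equivalent to $X>Y$.
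\end{proof}

\begin{definition}
Let $\less$ satisfy \ax{cpr}, \ax{tr} and \ax{or}. Consider pairwise disjoint sets, called \emph{cells}, arranged in levels $1,\dots,n$ of $s$ cells each. Let the \emph{tail} $T_j$ be the union of the cells of level at least $j$, with $T_{n+1}=\emptyset$. The cells form an \emph{$(n,s)$-ladder} if, for every cell $E$ of level $j$,
\[
E\less E'\ \text{ for all cells $E'$ of level at least $j$},\qquad\text{and}\qquad T_{j+1}\not\less E .
\]
A ladder for a relation satisfying System~P is a ladder for its associated relation. A preferential connective is \emph{unbounded} if, for every $n$, it has an $(n,1)$-ladder at some world of some model. Otherwise it is \emph{bounded}.
\end{definition}

By \ax{cpr} and \ax{tr}, the ladder conditions survive the deletion of cells. If we name the cells by pairwise incompatible, satisfiable propositional formulas, the conditions become a flat formula $\ell_{n,s}$. So $\chi$ has an $(n,s)$-ladder iff $\ell_{n,s}^\chi$ is satisfiable. We call a logic $\Lo\supseteq\PCL$ \emph{unbounded} if $\neg\ell_{n,1}\notin\Lo$ for all $n$. Models with one world per cell show that $\PCL$, $\V$, $\VS$ and their centered versions are unbounded, and that $\neg\ell_{n,s}\notin\Vl$ for all $n,s$. The axiomatisations above now give the following.

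\begin{lemma}\label{lem:transfer}
Let $\chi$ be a connective over $\C$.
\begin{enumerate}
\item[(i)] If $\chi$ is a comparative, then $A^\chi$ is valid for all $A\in\Nl$. If $\chi$ is preferential, then $A^\chi$ is valid for all $A\in\PCL$.
\item[(ii)] If $\chi$ embeds an unbounded $\Lo\supseteq\PCL$ in the logic of $\C$, then $\chi$ is preferential and unbounded.
\item[(iii)] If $\chi$ embeds some $\Lo$ with $\Nl\subseteq\Lo\subseteq\Vl$ in the logic of $\C$, then $\chi$ is a comparative with $(n,s)$-ladders for all $n,s$.
\end{enumerate}
\end{lemma}

\begin{example}\label{ex:cascade}
Over $\Nl$, the two obvious definitions of a conditional violate \ax{and}. Lewis' definition is $(\bot\less p)\lor\neg((p\land\neg q)\less(p\land q))$; evaluate it with $N(w)=\{\{a\},\{b\}\}$. Lemma~\ref{lem:klm} suggests $(p\land q)\less p$; evaluate it with $N(w)=\{\{a,b\}\}$. In both cases $\{a,b\}$ is related to $\{a\}$ and to $\{b\}$, but not to $\emptyset$. On the other hand, the connective
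\[
\bigwedge_{j\le n}\Big(\bigwedge_{i<j}\Box\neg(t_i\land p)\to\Box(t_j\land p\to q)\Big)
\]
is preferential and has an $(n,1)$-ladder. It is the conditional obtained by ranking the accessible worlds according to the first parameter $t_j$ that they force.
\end{example}

\section{Conditionals definable in CPN logics}
\label{sec:bounded}

In this section we prove that every preferential connective of a CPN logic is bounded. We work in the logic $\Ku$ of all Kripke frames with finitely many relations $R_1,R_2,\dots$, in the language with boxes $\Box_1,\Box_2,\dots$ and the universal modality $\all$, whose dual is $\some$. The reduction to this logic follows the usual simulation of neighbourhoods by two relational steps \cite{gh,kw}.

\begin{lemma}\label{lem:reduction}
Every CPN logic $\Lo$ embeds in $\Ku$.
\end{lemma}
\begin{proof}
We first embed $\Lo$ in the logic of all neighbourhood frames in the language with $\less$ and $\all$. Each line below gives an operation, to be performed at all worlds $v$, and a formula expressing the new $p\less q$ in the old model. Here $u$ is a parameter.
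\begin{center}\small
\begin{tabular}{rll}
1 & add $\{v\}$ if $N(v)$ is empty & $(p\less q)\land(\Diamond\top\lor(q\to p))$\\
2 & add $\{v\}\cup\bigcup N(v)$ & $(p\less q)\land(q\lor\Diamond q\to p\lor\Diamond p)$\\
3 & insert $v$ in every member of $N(v)$ & $p\lor((p\less q)\land(q\to(p\less\top)))$\\
4 & add $\{v\}$ & $(p\less q)\land(q\to p)$\\
5 & intersect all members with $\ext u$, & $((u\land p)\less(u\land q))\land{}$\\
  & add $\ext u$, and discard $\emptyset$ & $(\some(u\land q)\to\some(u\land p))$\\
6 & add $W$ & $(p\less q)\land(\some q\to\some p)$\\
7 & replace $N(v)$ by $\bigcup_{v'\in W}N(v')$ & $\all(p\less q)$\\
8 & replace $N(v)$ by $\{W\}$ & $\some q\to\some p$\\
9 & replace $N(v)$ by $\{\{v\}\}$ & $q\to p$
\end{tabular}
\end{center}
The following sequences of operations turn an arbitrary model into one that satisfies the conditions of the given row and column.
\begin{center}\small
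\begin{tabular}{c|ccccc}
 & none & $\mathsf N$ & $\mathsf T$ & $\mathsf W$ & $\mathsf C$\\\hline
none & & 1 & 2 & 2, 3 & 2, 3, 4\\
$\mathsf U$ & 5 & 5, 1 & 6 & 6, 3 & 6, 3, 4\\
$\mathsf A$ & 7 & 7, 1 & 7, 6 & 8 & 9
\end{tabular}
\end{center}
Composing the corresponding formulas, we get a connective $\lambda$ such that $A^\lambda$ is valid for all $A\in\Lo$.

Conversely, let $A$ fail at a world $w$ of an $\Lo$-model, which we may take to be generated by $w$. Under $\mathsf U$ the set $\bigcup N(v)$ does not depend on $v$, and we let $u$ denote it. Under $\mathsf A$ the family $N(v)$ does not depend on $v$. In both cases, any of $\mathsf{T,W,C}$ implies $\bigcup N(v)=W$. Also, $\mathsf W$ with $\mathsf A$ implies $N(v)=\{W\}$, and $\mathsf C$ with $\mathsf A$ implies $W=\{w\}$. So the prescribed operations at most add unions of existing neighbourhoods. This does not affect $\less$, hence $A^\lambda$ fails at $w$.

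Now translate $p\less q$ as $\Box_1(\Diamond_2q\to\Diamond_2p)$, leaving $\all$ unchanged. In a Kripke model this formula expresses $\less$ for the neighbourhoods $R_2[a]\ne\emptyset$ with $vR_1a$, so validity is preserved. Conversely, given a neighbourhood model, take $W\times\pow(W)$ as the set of worlds. Put $(v,\gamma)R_1(v,\alpha)$ for $\alpha\in N(v)$, put $(v,\alpha)R_2(v',\beta)$ for $v'\in\alpha$, and read variables off the first coordinate. By induction, $(v,\gamma)$ forces the translation of a formula iff $v$ forces the formula.
\end{proof}

Call a family $\G\subseteq\pow(W)$ \emph{additive} if $\emptyset\notin\G$, and $X\cup Y\in\G$ iff $X\in\G$ or $Y\in\G$. Such a family is closed under supersets. In general its members need not contain a singleton of the family, as the family of infinite sets shows. We prove that this cannot happen for families defined by an additive formula of $\Ku$. The conclusion is the complete additivity studied by van Benthem~\cite{benthem}.

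\begin{lemma}[Splitting]\label{lem:split}
Let $\G$ be additive, and let $(X_i)_{i\in I}$ be a partition of some $X\in\G$. Write $X_J=\bigcup_{i\in J}X_i$. Suppose that $I$ is coloured with finitely many colours, and that whether $X_J\in\G$ depends only on which colours occur in $J$ and which occur in $I\setminus J$. Then $X_i\in\G$ for some $i$.
\end{lemma}
\begin{proof}
By additivity, $X_K\in\G$ for some colour class $K$. If $K$ is a singleton we are done. Otherwise split $K$ into two non-empty parts. One of them, say $J$, has $X_J\in\G$. For $i\in J$, the same colours occur in $\{i\}$ as in $J$, and the same colours occur in their complements. So $X_i\in\G$.
\end{proof}

\begin{lemma}[Complete additivity]\label{lem:add}
Let $A(x)$ be a formula of $\Ku$, possibly with further variables. Suppose that at every world $w$ of every Kripke model the family
\[
\G=\{X\mid w\Vdash A\text{ when $x$ has the value }X\}
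\]
is additive. Then every $X\in\G$ has an element $z$ with $\{z\}\in\G$.
\end{lemma}
\begin{proof}
Call a formula \emph{local} if it does not contain the universal modality. A subformula $\some B$ has the same truth value at all worlds, so it can be pulled out by a case distinction. Hence we may assume that $A$ is a Boolean combination of formulas $B$ and $\some B$, with $B$ local of modal depth at most $d$. The \emph{type} of a world is its class under equivalence for local formulas of depth at most $d$ in the variables of $A$. There are finitely many types. The truth of $A$ at $w$ depends only on the type of $w$ and on the set of types realised in the model.

Unravel the model from each of its worlds. This gives a forest, with edges labelled by the relations, and a surjective bounded morphism onto the model. If the claim holds for the preimage of $X$ at the root above $w$, then it holds for $X$, because additive families are closed under supersets. So assume that the model is a forest and that $w$ is a root. We shrink $X$ in two stages.

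\emph{Stage 1.} By additivity we may assume that the depths of all nodes of $X$ are congruent modulo $d+1$. For $z\in X$ let $a(z)$ be the ancestor of $z$ at distance $d$, or the root of its tree if there is none. Let $I=a[X]$ and $X_u=a^{-1}(u)$. The \emph{region} of $u\in I$ consists of the nodes on the paths from $u$ to the nodes of $X_u$.

Suppose $z,z'\in X$ are both descendants of a node $y$, at distances between $0$ and $d$. By the congruence they have the same depth, so $a(z)=a(z')$, and $y$ is in the region of this node. It follows that the regions are disjoint and that all nodes of $X_u$ have the same depth. Now let $x$ range over the subsets $Y$ of $X$. The types in the region of $u$ depend only on $Y\cap X_u$, and the types outside all regions do not depend on $Y$.

Colour $u\in I$ by the set of types in its region for $Y=X_u$, the corresponding set for $Y=\emptyset$, and whether $u=w$. For $Y=X_J$, the colours in $J$ and in $I\setminus J$ determine the set of realised types. They also determine the type of $w$, since a root can only lie in its own region. By Lemma~\ref{lem:split}, some $X_u$ belongs to $\G$.

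\emph{Stage 2.} We may now assume that $X$ consists of descendants of one node $u$, all at the same distance $e$ from it. If $e=0$, then $X=\{u\}$ and we are done. Otherwise partition $X$ into its non-empty parts $X_c$ lying in the subtrees of the children $c$ of $u$. Colour $c$ by the label of its incoming edge and, for each of the values $X_c$ and $\emptyset$ of $x$, by the type of $c$ and the set of types in its subtree.

The type of a node is determined by its variables and by the set of pairs (label, type) of its children. So, when $x$ has the value $X_J$, the colours in $J$ and in its complement determine the type of $u$, and hence the types of its ancestors. They also determine the set of types below $u$. All other types are unaffected. Since $w$ is not a proper descendant of $u$, Lemma~\ref{lem:split} applies and gives $X_c\in\G$ for some child $c$. We conclude by induction on $e$.
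\end{proof}

The lemma provides every preferential connective with most plausible worlds, in all models. An unbounded connective would violate this in a saturated model. This last step is the compactness argument of Barwise and Moschovakis~\cite{bm}. We also use Lyndon's theorem~\cite{lyndon}: a first-order formula that is monotone in a predicate on all structures is equivalent to a formula in which that predicate occurs only positively.

\begin{theorem}[Boundedness]\label{thm:bounded}
Every preferential connective of $\Ku$, or of a CPN logic, is bounded.
\end{theorem}
\begin{proof}
Being preferential is expressed by the validity of formulas, and having a ladder by their satisfiability. So by Lemma~\ref{lem:reduction} it suffices to treat $\Ku$. Let $\chi$ be preferential, and let $>$ be the relation it defines at a world $w$ of a Kripke model. Put
\[
\delta(X)=\{z\in X\mid X>W\setminus\{z\}\}.
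\]
Intuitively, $\delta$ removes the most plausible worlds of $X$. If $z\in\delta(X)$ and $X\subseteq Z$, then $z\in\delta(Z)$ by Lemma~\ref{lem:klm}(i). So $\delta$ is monotone. We claim that
\begin{equation}\label{eq:limit}
\text{if }\delta(X)=X,\text{ then }X>\emptyset .
\end{equation}
Indeed, by \ax{id}, \ax{rw} and \ax{and}, the family $\G=\{Y\mid X\not>W\setminus Y\}$ is additive in every model. It is defined by $\neg\chi(p,\neg x)$, with $p$ denoting $X$. If $X\not>\emptyset$, then $X\in\G$ by \ax{id} and \ax{and}. Lemma~\ref{lem:add} then gives an element of $X\setminus\delta(X)$.

By the standard translation, $z\in\delta(X)$ is expressed by a first-order formula $\psi(X,z,w)$, where $X$ is a unary predicate. By Lyndon's theorem we may take $\psi$ positive in $X$.

Suppose that $\chi$ is unbounded. Take an $(n,1)$-ladder with cells $E_j$ and tails $T_j$. By \ax{or} we have $E_j\less T_j$, that is, $T_j>E_j$. Hence $T_{j+1}\subseteq\delta(T_j)$ by \ax{rw}. Also $\emptyset\not\less E_n$, that is, $T_n\not>\emptyset$. By \eqref{eq:limit} there is $z\in T_n\setminus\delta(T_n)$, and by monotonicity $z\notin\delta(\{z\})$. Since $n$ is arbitrary, the first-order theory
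\[
\{\,T_{j+1}\subseteq\delta(T_j),\ \ z\in T_j\mid j\ge1\,\}\ \cup\ \{\,z\notin\delta(\{z\})\,\},
\]
with new predicates $T_j$ and constants $w,z$, is finitely satisfiable. Take an $\omega$-saturated model of it. The sets $T_j$ decrease. Let $T$ be their intersection.

If a formula $\varphi(X,\bar a)$ is positive in $X$ and holds of every $T_j$, then it holds of $T$. This is shown by induction on $\varphi$ in negation normal form. Literals, conjunctions and universal quantifiers are immediate. For a disjunction, one disjunct holds for infinitely many $j$, hence for all $j$ by monotonicity. For $\exists y\,\varphi'$, the set $\{\varphi'(T_j,y,\bar a)\mid j\ge1\}$ is finitely satisfiable by monotonicity, so saturation provides a common witness.

Every $y\in T$ lies in every $\delta(T_j)$. Applying the above to $\psi$, we get $\delta(T)=T$. Since \eqref{eq:limit} holds for all subsets of all Kripke models, $T>\emptyset$. As $z\in T$, Lemma~\ref{lem:klm}(ii) gives $\{z\}>\emptyset$. Then $z\in\delta(\{z\})$ by \ax{rw}, a contradiction.
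\end{proof}

By Example~\ref{ex:cascade}, the bound must depend on the connective. Lemma~\ref{lem:transfer}(ii) gives the following consequence.

\begin{corollary}\label{cor:noembed}
No unbounded extension of $\PCL$ embeds in a CPN logic or in $\Ku$.
\end{corollary}

We turn to the conjecture about Halpern's logic~\cite{halpern}. Its formulas are the flat formulas in an operator $\gg$, evaluated on a single preorder with strict part $\succ$, where larger worlds are more likely. One has $X\gg Y$ iff $X\ne\emptyset$ and for each $y\in Y$ there is $x\in X$ such that $x\succ y$ and no $y'\in Y$ has $y'\succ x$. Having one preorder on all worlds corresponds to conditions $\mathsf T$ and $\mathsf A$, so we treat $\NTAl$ as well as $\Nl$.

\begin{corollary}
Let $\Lo$ be $\Nl$ or $\NTAl$. The logic of the $\Lo$-frames in which every $N(v)$ is closed under non-empty intersections is $\Lo$ itself. Halpern's logic embeds neither in it nor in any other CPN logic.
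\end{corollary}
\begin{proof}
Given a frame, take the worlds $W\times\pow(W)$ and put $N'(v,\gamma)=\{\alpha\times\{\alpha\}\mid\alpha\in N(v)\}$. For $\NTAl$, start from a generated frame, where $N$ is constant, and keep only the pairs $(v,\alpha)$ with $v\in\alpha\in N(v)$. In both cases we obtain an $\Lo$-frame, and the first projection is a surjective morphism. The new neighbourhoods are pairwise disjoint, so they are closed under non-empty intersections.

In Halpern's logic, the connective $\neg(p\gg\bot)\lor((p\land q)\gg(p\land\neg q))$ is Burgess' conditional for the order $\succ$, and it satisfies System~P \cite{burgess,halpern}. Finite linear orders show that it is unbounded. An embedding would therefore give an unbounded preferential connective of a CPN logic, against Theorem~\ref{thm:bounded}.
\end{proof}

\section{Operators definable in single-conclusion logics}
\label{sec:single}

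In this section we let the signature be arbitrary, and keep only the restriction on conclusions that distinguishes the calculi of \cite{dg} from those for Lewis' logics.

\begin{definition}
A \emph{single-conclusion axiom} has the form
\[
P\land H_1\land\dots\land H_m\to H_0\qquad(m\ge0),
\]
where $P$ is propositional, $H_1,\dots,H_m$ are modal atoms, and $H_0$ is a modal atom or $\bot$. A \emph{single-conclusion logic} is axiomatised by any set of such axioms, over classical logic with substitution and replacement of equivalents.
\end{definition}

Examples are $\mathsf K$, $\PCL$, and the five CPN logics without $\mathsf U$ or $\mathsf A$, as axiomatised in \cite{dg}. A rule with propositional premisses and a conclusion of the above form can be replaced by a substitution instance of its conclusion \cite[Remark~2.2]{fs}, so such rules are covered too. By a theorem of Lewis, a logic axiomatised without nested modal operators is the logic of the class of all frames validating its axioms \cite{lewis74,fs}.

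We also allow fixed points in definitions. Over a class $\C$, the formula $\mu x.B$ is admitted whenever $B$ is monotone in $x$ on all frames of $\C$. It denotes the least fixed point, and $\nu x.B$ is its dual. Morphisms between frames of $\C$ still preserve truth, since inverse images commute with the unions in the ordinal approximation of a fixed point. Throughout this section, connectives may contain fixed points.

The main construction takes $k$ copies of a frame, viewed as $k$ sources of information, and adds a world that accepts what all of them accept.

\begin{definition}
Let $w$ be a world of a frame $\F$, and let $k\ge1$. The \emph{pool} $\F^k_w$ has the worlds $(W\times\{1,\dots,k\})\cup\{*\}$. Let $e_i(v)=(v,i)$, and let $f_i$ agree with $e_i$ except that $f_i(w)=*$. We put
\[
\bar X\in\op_{(v,i)}\ \text{ iff }\ e_i^{-1}\bar X\in\op_v,
\qquad\qquad
\bar X\in\op_*\ \text{ iff }\ f_i^{-1}\bar X\in\op_w\text{ for all }i.
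\]
A class is \emph{closed under pooling} if it contains all pools of its frames.
\end{definition}

Each $e_i$ is a morphism. So is the map $h:\F^k_w\to\F$ with $h(v,i)=v$ and $h(*)=w$, because $h\circ e_i$ and $h\circ f_i$ are the identity.

\begin{lemma}\label{lem:closed}
The following classes are closed under pooling: the frames of any single-conclusion logic; the Kripke frames, with any number of boxes and without $\all$; and the neighbourhood frames, with or without one of the conditions $\mathsf{N,T,W,C}$.
\end{lemma}
\begin{proof}
Take a single-conclusion axiom valid on $\F$ and a valuation on $\F^k_w$. The axiom holds at $(v,i)$ since $e_i$ is a morphism. If its antecedent holds at $*$, then it holds at $w$ under each of the $k$ valuations pulled back along the $f_i$. So $H_0$ holds at $w$ under each of them. Then $H_0$ is not $\bot$, and it holds at $*$.

For Kripke frames, the successors of $(v,i)$ are $e_i[R[v]]$, and those of $*$ are $\bigcup_if_i[R[w]]$. For neighbourhood frames, $(v,i)$ has the neighbourhoods $e_i[\alpha]$ with $\alpha\in N(v)$, and $*$ has the neighbourhoods $f_i[\alpha]$ with $\alpha\in N(w)$ and $i\le k$. Each of the four conditions is inherited.
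\end{proof}

Fix a class $\C$ closed under pooling. For a model $\M$ on $\F\in\C$, let $\M^k_w$ be the model on $\F^k_w$ whose valuation is pulled back along $h$. Given sets $X_1,\dots,X_k\subseteq W$ that all contain $w$ or all omit it, let $[X_1,\dots,X_k]$ be $\bigcup_iX_i\times\{i\}$, with $*$ added in the first case. The following is a composition lemma in the style of Feferman and Vaught~\cite{fv}.

\begin{lemma}[Reports]\label{lem:reports}
For every connective $\chi$ over $\C$ there is a number $c$ with the following property. For every model $\M$ and world $w$ there is a function $\theta$ on $\pow(W)^2$, with at most $c$ values, such that for every $k$:
\begin{enumerate}
\item[(i)] whether $\chi$ relates $[X_1,\dots,X_k]$ to $[Y_1,\dots,Y_k]$ at $*$ in $\M^k_w$ depends only on the set $\{\theta(X_i,Y_i)\mid i\le k\}$;
\item[(ii)] $\chi$ relates $[X,\dots,X]$ to $[Y,\dots,Y]$ at $*$ iff it relates $X$ to $Y$ at $w$.
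\end{enumerate}
Moreover, $\theta(X,Y)$ records whether $w\in X$ and whether $w\in Y$.
\end{lemma}
\begin{proof}
Item (ii) holds because $h$ is a morphism. For (i), a \emph{test} consists of an $n$-ary operator $\op$, formulas $B_1,\dots,B_n$ and bits $b_1,\dots,b_n$. A model on $\F$ passes it if $(Z_1,\dots,Z_n)\in\op_w$, where $Z_j$ is $\ext{B_j}$ with $w$ added if $b_j=1$ and removed if $b_j=0$. A model on $\F^k_w$ passes it if all its pullbacks along $e_1,\dots,e_k$ do. This does not depend on the valuation at $*$.

We claim that, for every formula $A$, its truth value at $*$ under an arbitrary valuation on the pool is a Boolean function of the values of its variables at $*$ and of the outcomes of finitely many tests. The function and the tests depend only on $A$.

We argue by induction on $A$. Variables and Boolean connectives are immediate. Let $A=\op(B_1,\dots,B_n)$, and let $b_j$ be the truth value of $B_j$ at $*$. The set $f_i^{-1}\ext{B_j}$ is $e_i^{-1}\ext{B_j}$ corrected at $w$ according to $b_j$, and $e_i^{-1}\ext{B_j}$ is the extension of $B_j$ in the $i$-th pullback. So $A$ holds at $*$ iff the test $(\op,\bar B,\bar b)$ is passed. There are $2^n$ such tests, and the induction hypothesis determines $\bar b$.

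Let $A=\mu x.B$ and $Z=\ext A$. Then $*\in Z$ iff $B$ holds at $*$ when $x$ has the value $Z\setminus\{*\}$. The direction from right to left follows from monotonicity. For the other direction, if $B$ fails there, then $Z\setminus\{*\}$ is a prefixed point, so it includes $Z$. Now apply the induction hypothesis to $B$ under this valuation. The variable $x$ is false at $*$, and in each pullback it has the same extension as $A$. So we can use the function for $B$, with $x$ set to false and with $A$ substituted for $x$ in the tests. This proves the claim.

Let $\theta(X,Y)$ list the values at $w$ of the variables of $\chi$, and the outcomes in $\M$ of the tests for $\chi$, when $p,q$ have the values $X,Y$. The set in (i) determines the values of the variables at $*$ and which tests are passed in all $k$ pullbacks.
\end{proof}

We call $\{\theta(X_i,Y_i)\mid i\le k\}$ the \emph{set of reports} of the pair in (i). The lemma says that the verdict at $*$ is anonymous and obeys a finite-valued form of independence of irrelevant alternatives. As in Arrow's theorem~\cite{arrow}, this conflicts with totality.

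\begin{theorem}[Total preorders]\label{thm:total}
Let $\C$ be closed under pooling. If a connective defines a total preorder on $\pow(W)$ at every world of every model over $\C$, then there is a common finite bound on the number of equivalence classes of these preorders.
\end{theorem}
\begin{proof}
Write $\less$ for the preorder, and suppose there is no bound. Apply Ramsey's theorem, with $c^2$ colours, to a sufficiently long strict chain at some world $w$. We find $X_1,\dots,X_6$ and values $\sigma,\tau$ such that, for all $i<j$,
\[
X_j\not\less X_i,\qquad\theta(X_i,X_j)=\sigma,\qquad\theta(X_j,X_i)=\tau .
\]
In particular the six sets agree at $w$. Work at $*$ in $\M^2_w$. The pair formed by $[X_4,X_5]$ and $[X_6,X_1]$ has the set of reports $\{\sigma,\tau\}$ in either order. By totality and Lemma~\ref{lem:reports}(i), the two sets are equivalent. The same holds for $[X_6,X_1]$ and $[X_2,X_3]$. By transitivity, $[X_4,X_5]\less[X_2,X_3]$. The set of reports of this pair is $\{\tau\}$, so also $[X_4,X_4]\less[X_2,X_2]$. By Lemma~\ref{lem:reports}(ii), $X_4\less X_2$ at $w$, a contradiction.
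\end{proof}

The proof uses neither \ax{cpr} nor \ax{or}. So it excludes from all single-conclusion logics the logic of comparative probability~\cite{gardenfors}, as well as $\Vl$. For comparatives we can say much more: long ladders force the presence of all intersections of total preorders.

\begin{lemma}[Realisation]\label{lem:real}
Let $\chi$ be a comparative over $\C$, and let $c$ be as in Lemma~\ref{lem:reports}. Let $\le_1,\dots,\le_k$ be total preorders on a set $S$ of $m$ elements, with classes of size at most $s$, where $k,s\ge1$. Suppose $\chi$ has a $(c^2m+2,\ c(s-1)+1)$-ladder at $w$ in $\M$. Then there are pairwise disjoint sets $D_a$, for $a\in S$, in $\M^k_w$ such that, writing $D_G=\bigcup_{a\in G}D_a$, at $*$ we have
\[
D_G\less D_H\quad\text{iff}\quad\text{for all $i\le k$ and $b\in H$ there is $a\in G$ with $a\le_ib$.}
\]
\end{lemma}
\begin{proof}
Delete the level containing $w$, if there is one. In each remaining level keep $s$ cells $E$ with the same value $\theta(E,\emptyset)$, and delete the others. From now on, tails refer to this smaller ladder. Label level $j$ by this common value together with $\theta(T_{j+1},\emptyset)$. There are at most $c^2$ labels and at least $c^2m+1$ levels. So some levels $j_0<j_1<\dots<j_m$ have the same label.

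For each $i$, choose an injection $g_i$ from $S$ into the cells of levels $j_1,\dots,j_m$, such that $a\le_ib$ iff the level of $g_i(a)$ is at most that of $g_i(b)$. Put
\[
D_a=[g_1(a),\dots,g_k(a)].
\]
These sets are pairwise disjoint. For $X$ omitting $w$, write $X^\circ$ for $[X,\dots,X]$ and $X^i$ for $X\times\{i\}$.

($\Leftarrow$) Fix $i$ and $b\in H$, and take $a\in G$ with $a\le_ib$. Let $E=g_i(a)$ and $E'=g_i(b)$. Then $E\less E'$ at $w$, so $E^\circ\less(E')^\circ\less(E')^i$ at $*$. The pair $(E^\circ,(E')^i)$ has the report $\theta(E,E')$ at coordinate $i$, and $\theta(E,\emptyset)$ at the others. The pair $(D_a,(E')^i)$ has the same reports, because $\theta(g_l(a),\emptyset)=\theta(E,\emptyset)$ for all $l$. Hence $D_G\less D_a\less(E')^i$. The sets $(E')^i$ obtained as $i$ and $b$ vary have union $D_H$. So $D_G\less D_H$ by \ax{or}, or by \ax{cpr} if $H$ is empty.

($\Rightarrow$) Suppose that $D_G\less D_H$, but that for some $i$ and $b\in H$ no $a\in G$ has $a\le_ib$. Let $E=g_i(b)$ have level $j$, and put $T=T_{j+1}$ and $T'=T_{j_0+1}$. Let $Z$ have $T$ at coordinate $i$ and $T'$ at all other coordinates. Then $D_G\subseteq Z$ and $E^i\subseteq D_H$, so $Z\less E^i$. Since $\theta(T',\emptyset)=\theta(T,\emptyset)$, the pair $(Z,E^i)$ has the same set of reports as $(T^\circ,E^l)$, for every $l\le k$. Hence $T^\circ\less E^l$ for all $l$, and $T^\circ\less E^\circ$ by \ax{or}. By Lemma~\ref{lem:reports}(ii), $T_{j+1}\less E$ at $w$. This contradicts the definition of a ladder.
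\end{proof}

The \emph{relativisation} $A^r$ of a flat formula $A$ to a fresh variable $r$ is obtained by replacing each $B\less B'$ with $(r\land B)\less(r\land B')$, and each $B>B'$ with $(r\land B)>B'$. It says that $A$ holds when attention is restricted to the $r$-worlds.

\begin{theorem}[Maximality]\label{thm:max}
Let $\C$ be closed under pooling, and let $\chi$ be a connective over $\C$, possibly with fixed points.
\begin{enumerate}
\item[(i)] Suppose $\chi$ is preferential and unbounded. Then, for every flat $A$, the formula $(A^r)^\chi$ is valid on $\C$ iff $A\in\PCL$.
\item[(ii)] Suppose $\chi$ is a comparative with $(n,s)$-ladders for all $n,s$. Then, for every flat $A$, the formula $(A^r)^\chi$ is valid on $\C$ iff $A\in\Nl$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\chi$ is preferential, so is $\chi(r\land p,q)$. If $\chi$ is a comparative, so is $\chi(r\land p,r\land q)$. With Lemma~\ref{lem:transfer}(i), this gives both implications from right to left. For the converses, let $A$ fail at a world $v$ of a finite model.

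(ii) Let $S=\bigcup N(v)$. For each $\alpha\in N(v)$, take the total preorder on $S$ whose classes are $\alpha$ and then $S\setminus\alpha$, if the latter is non-empty. If $N(v)=\emptyset$, take the empty preorder. Since $N(v)$ covers $S$, the right-hand side of the equivalence in Lemma~\ref{lem:real} holds iff $G\less_vH$. Apply that lemma. In the pool, give $r$ the value $D_S$, and give each variable $t$ of $A$ the value $D_{\ext t\cap S}$, where $\ext\cdot$ refers to the countermodel. The sets $D_a$ are disjoint, so for propositional $B$ the formula $r\land B$ denotes $D_{\ext B\cap S}$. Thus the translation of each relativised modal atom of $A$ has at $*$ the truth value that the atom has at $v$. Hence $(A^r)^\chi$ fails at $*$.

(i) Let $S=W_v$, and let $\le_1,\dots,\le_k$ be the linear extensions of its order. Apply Lemma~\ref{lem:real} with $s=1$ to the comparative $\chi(p\lor q,p)$; only a ladder with one cell per level is needed. Choose the valuation as before. Given propositional $B,B'$, put $H=\ext B\cap S$ and $G=\ext{B\land B'}\cap S$. By Lemma~\ref{lem:klm}(iii), $\chi(r\land B,B')$ holds at $*$ iff $D_G\less D_H$. This means that in every linear extension the first element of $H$, if there is one, lies in $G$. The elements that come first in $H$ in some linear extension are exactly the minimal elements of $H$. So the condition is equivalent to $v\Vdash B>B'$, and again $(A^r)^\chi$ fails at $*$.
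\end{proof}

Relativisation cannot be omitted. Over centered neighbourhood frames, $\less$ itself has all ladders and validates $(p\less\top)\lor(\neg p\less\top)$, which is not in $\Nl$.

\begin{corollary}\label{cor:max}
Suppose that one of the following holds.
\begin{enumerate}
\item[(i)] $\Lo\supseteq\PCL$ is unbounded, and $A^r\in\Lo$ for some flat $A\notin\PCL$.
\item[(ii)] $\Nl\subseteq\Lo\subseteq\Vl$, and $A^r\in\Lo$ for some flat $A\notin\Nl$.
\end{enumerate}
Then $\Lo$ does not embed in any single-conclusion logic, even by a connective with fixed points. Nor does it embed in the modal $\mu$-calculus, or in the fixed-point extension of a CPN logic without $\mathsf U$ or $\mathsf A$.
\end{corollary}
\begin{proof}
By Lewis' theorem and Lemma~\ref{lem:closed}, each target is the logic of a class closed under pooling. By Lemma~\ref{lem:transfer}, an embedding $\chi$ would satisfy the corresponding hypothesis of Theorem~\ref{thm:max}. But $(A^r)^\chi$ would be valid.
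\end{proof}

For the familiar postulates, $A^r$ is equivalent to a substitution instance of $A$, so the condition on $\Lo$ is automatic. In (i) this covers the extensions of $\PCL$ by negation rationality or disjunctive rationality~\cite{klm}, by conditional excluded middle, and by rational monotony
\[
(p>q)\land\neg(p>\neg t)\to((p\land t)>q).
\]
In (ii) it covers the extension of $\Nl$ by any one of the axioms $\bigvee_{i\ne j}(p_i\less p_j)$ in $n\ge2$ variables. For $n=2$ this is Lewis' connection axiom.

\section{A hierarchy of conditional logics}
\label{sec:hier}

In this section we complement the negative results with embeddings. They rest on two elementary decompositions: a partial order is determined by its linear extensions, and a ranked order is a sequence of levels.

\begin{proposition}\label{prop:emb}
\begin{enumerate}
\item[(i)] $\Box(\Diamond q\to\Diamond p)$ embeds $\Nl$ in $\PCL$.
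\item[(ii)] $\Box(p>q)$ embeds $\PCL$ in every $\Lo$ with $\PCL\subseteq\Lo\subseteq\VS$.
\item[(iii)] $\Diamond p>\Box(p\to q)$ embeds $\V$ in $\VS$.
\end{enumerate}
\end{proposition}
\begin{proof}
We first check that theorems are preserved. In (i), the connective expresses at $v$ the relation $\less$ for the neighbourhoods $W_a\ne\emptyset$ with $a\in W_v$, so it is a comparative. In (ii), it defines an intersection of relations satisfying System~P, so it is preferential. In both cases Lemma~\ref{lem:transfer}(i) applies. For (iii), given a frame with linear orders, rank each world of $\bigcup_{a\in W_v}W_a$ by the first $a$ such that $W_a$ contains it. The minimal elements of a set $X$ in this ranking form $X\cap W_a$, for the first $a$ such that $W_a$ meets $X$. So the connective expresses the conditional of a ranked frame on the same worlds.

Conversely, take a finite countermodel of $A$ in the source logic. For each world $v$ we add new worlds $a$, and let the set $W_v$ of the new model consist of these.

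In (i), add one world $a$ for each $\alpha\in N(v)$, with $W_a=\alpha$. All orders are empty.

In (ii), add one world $a$ for each linear extension of the old order at $v$. Let $W_a$ be the old $W_v$ with this linear order. The new $W_v$ is ordered linearly in any way.

In (iii), add one world $a$ for each level of the old order at $v$. Let $W_a$ be this level, with any linear order. The new $W_v$ is ordered as the levels were.

In each case, at an old world the connective inspects $p$ and $q$ only at old worlds, and it agrees with the old operator. By induction, an old world forces $B^\chi$ iff it forced $B$. So $A^\chi$ fails. In (ii) and (iii) all the new orders are linear, hence $A^\chi\notin\VS$.
\end{proof}

\begin{theorem}[Hierarchy]\label{thm:hier}
$\Nl\sqsubset\PCL\sqsubset\V\sqsubset\VS$.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:emb} gives the embeddings, and Corollary~\ref{cor:noembed} gives $\PCL\not\sqsubseteq\Nl$. The logic $\PCL$ is single-conclusion, while $\V$ is unbounded and contains all instances of rational monotony. So Corollary~\ref{cor:max} gives $\V\not\sqsubseteq\PCL$.

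Suppose that $\chi$ embeds $\VS$ in $\V$, and write $>$ for the relations it defines on ranked frames. They satisfy System~P. Since $(p>q)\lor(p>\neg q)$ is in $\VS$, we always have $X>Y$ or $X>W\setminus Y$. By Lemma~\ref{lem:transfer}(ii) there is a $(2,1)$-ladder at some world $w$. One of its cells, say $E$, omits $w$. The ladder conditions imply $\emptyset\not\less E$, that is, $E\not>\emptyset$.

Form the model on $W\times\{0,1\}$ that assigns to $(v,i)$ the set $W_v\times\{0,1\}$, with order and valuation read off the first coordinate. It is ranked, and the projection is a morphism. So $X=E\times\{0,1\}$ satisfies $X\not>\emptyset$ at $(w,0)$. By the property above, $X>E\times\{0\}$ or $X>E\times\{1\}$. Exchanging the two copies of each element of $E$ is an automorphism that fixes $(w,0)$, $X$ and the parameters. Hence both statements hold. By \ax{and} we get $X>\emptyset$, a contradiction.
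\end{proof}

The first two steps of the hierarchy are of a different nature. By Corollary~\ref{cor:max}, fixed points do not help with the second. They do suffice for the first, by a definition in the spirit of the translations into $\mathsf{S4}$ of \cite{lamarre,boutilier}.

\begin{proposition}\label{prop:mu}
The following connective, with parameter $t$, embeds $\PCL$ in the fixed-point extension of $\Nl$:
\[
\Box\Big(t\to\nu x.\big((p\to q)\land(p\lor\Box(t\lor x))\big)\Big).
\]
\end{proposition}
\begin{proof}
Write $vRv'$ for $v'\in\bigcup N(v)$. The connective holds at $v$ iff, on every finite path $vRv_1R\dots Rv_m$ on which $v_1$ forces $t$ and $v_2,\dots,v_m$ do not, the first $p$-world among $v_1,\dots,v_m$, if there is one, forces $q$. So it defines an intersection of conditionals of linear orders, and it is preferential.

Conversely, take a preferential model. Let the new worlds be the pairs $(\pi,j)$, where $\pi$ is a non-empty sequence of distinct old worlds and $j$ is a position in $\pi$. Let $t$ hold iff $j=1$, and read the other variables off $\pi_j$. The successors of $(\pi,j)$ are $(\pi,j+1)$, if it exists, and all $(\pi',1)$ such that $\pi'$ lists a linear extension of the order at $\pi_j$. Take the singletons of the successors as neighbourhoods. The relevant paths from $(\pi,j)$ now run through the initial segments of the linear extensions at $\pi_j$. By induction, $(\pi,j)$ forces $A^\chi$ iff $\pi_j$ forces $A$. Every old world is some $\pi_j$, so non-theorems are mapped to non-theorems.
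\end{proof}

Thus the unbounded case of Theorem~\ref{thm:max}(i) does occur over neighbourhood frames, and Theorem~\ref{thm:bounded} does not extend to fixed points.

\section{Conclusions}
\label{sec:concl}

If a meaningful conditional is required to satisfy System~P, the question of Dalmonte and Girlando has the following answer. The formulas of CPN logics define only bounded conditionals. Adding a fixed point to $\Nl$ yields Burgess' logic. No unbounded definition over $\Nl$, with or without fixed points, validates a further flat principle in relativised form. The two theories that arise from dropping nesting are therefore comparable: the logic of the conditional embeds the logic of the comparison, and the converse fails.

The results also bear on modal translations of conditional logics. Theorem~\ref{thm:bounded} shows that the translations of System~P into $\mathsf{S4}$ \cite{lamarre,boutilier} have no counterpart in $\mathsf K$. On the other hand, $\mathsf{S4}$ translates faithfully into the $\mu$-calculus, by reading its box along the reflexive transitive closure. So by Corollary~\ref{cor:max} no formula of $\mathsf{S4}$ defines Lewis' conditional logic, whereas Boutilier~\cite{boutilier} obtains rational monotony on connected frames. On the proof-theoretic side, the multiple conclusions in the rules of \cite{lp} cannot be traded for additional primitive operators governed by non-iterative single-conclusion axioms.

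Three problems remain open. The bound in Theorem~\ref{thm:bounded} comes from compactness, and we have no estimate of its growth in the size of the formula. The pooling construction does not preserve conditions $\mathsf U$ and $\mathsf A$, so our results do not cover fixed-point extensions of the CPN logics with these conditions. Finally, the extensions of $\PCL$ by negation rationality and by disjunctive rationality lie strictly above $\PCL$, by Proposition~\ref{prop:emb}(ii) and Corollary~\ref{cor:max}, but we have not determined their position relative to $\V$.

\end{document}
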